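# Adaptive bi-Lipschitz embeddings of group orbits in bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurements an adaptive design needs when the data are generated from one template by a group of isometries. We prove that every finite orbit in a Hilbert space, under any group, has a bi-Lipschitz embedding whose dimension and distortion depend only on its doubling dimension. The same holds for proper actions of infinite discrete groups. Thus the Lang–Plaut problem, which has a negative answer for general sets, has a positive answer for these homogeneous sets. For affinely independent data the embedding is a matrix. We also show that no fixed energy budget is enough to realize it.

## I. Introduction

A random projection places any $p$ points of a Hilbert space in $O(\log p)$ dimensions with little change to their distances [1]. A design that looks at the data may need far fewer measurements. Sadeghian, Bah and Cevher [2] learn such designs from a training set and observe a clear gain on translates of a white square. Their guarantee, however, still asks for a number of rows that grows with $\log p$.

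**Definition 1.** A map $F:\mathcal X\to\mathbb R^r$ has *distortion* at most $D$ if, after rescaling, $\|x-y\|\le\|F(x)-F(y)\|\le D\|x-y\|$ for all $x,y\in\mathcal X$.

For a matrix, this means an isometry constant $(D^2-1)/(D^2+1)$ on the secants of $\mathcal X$.

**Definition 2.** A set has *doubling dimension* at most $d$ if each of its balls is covered by $2^d$ of its balls of half the radius.

Comparing volumes shows that an embedding forces the doubling dimension to be at most $r\log_2(4D+1)$.

The main contribution of this paper is a converse for data that, like the translated square, form an orbit of a group. For finite orbits, and more generally for proper discrete actions, **bounded doubling dimension implies an embedding with bounded $r$ and $D$**. The bounds do not depend on the number of points, the ambient dimension, the template or the group.

The bounds are not explicit, and we do not obtain distortion close to $1$. Continuous groups such as $SO(3)$ are not covered.

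**Notation:** $C$ and $c$ are positive constants that depend only on $d$ and may change between occurrences. Further dependence is shown by subscripts. In a group, $S^n$ is the set of products of $n$ elements of $S$, and $\#S$ is the cardinality of $S$. For a function $F$ on a group, $D_hF(x)=F(xh)-F(x)$.

**Outline:** Section II gives the background and the results we import. Section III describes the design and Section IV proves its guarantee. Section V treats the energy constraint, and Section VI concludes.

## II. Background and problem description

The designs in [2], [3] optimize a matrix over the secants of the data. They do not say which geometric property makes few measurements possible. Lang and Plaut [4], and independently Gupta, Krauthgamer and Lee [5], asked whether doubling is that property when nonlinear maps are allowed. A counterexample appeared in 2026 [6].

The general positive results first raise the distances to a power below one [7]–[10]. Without this change, embeddings are known for special classes such as flat orbifolds [11].

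The closest work is Tao's embedding of the snowflaked Heisenberg group in bounded dimension with optimal distortion [12], which Ryoo extended to Carnot groups [13]. By [12, Remark 4.2], Tao's map realizes in bounded dimension the Hilbertian metrics of Lee and Naor [14]. These arguments use the dilations and the smooth structure of a fixed group. We have neither, and the local group may change from one scale to the next.

To set up the problem, let a group $G$ act on a real Hilbert space by affine isometries, with the template at the origin. Write $b(g)=g\cdot0$ and let $\pi$ be the linear part of the action. Then
$$b(gh)=b(g)+\pi(g)b(h).$$
Put $|g|=\|b(g)\|$, so that $\|b(x)-b(y)\|=|x^{-1}y|$. We assume that the action is *proper*, meaning that every ball $B(R)=\{g:|g|\le R\}$ is finite. We also assume that $\mathcal X=b(G)$ has doubling dimension at most $d$. Every finite set whose isometry group is transitive arises from a proper action.

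A *$K$-approximate group* is a finite symmetric set $A\ni e$ such that $A^2$ is covered by $K$ left translates of $A$. We use the following standard consequences of covering arguments (see [15]).

- $B(R)\cap N$ is a $C$-approximate group for every $R$ and every subgroup $N$.
- If $S\ni e$ is symmetric and $\#S^5\le C\,\#S$, then $S^4\cap N$ is a $C$-approximate group.

We import three deeper results.

**Fact A** (Breuillard–Green–Tao [15, Theorem 1.6]). For a $K$-approximate group $A$ there are subgroups $H\lhd\Gamma$ with $H\subset A^4$, such that $A$ is covered by $C_K$ left cosets of $\Gamma$, and $\Gamma/H$ is nilpotent with step and number of generators at most $C_K$.

For $x=(x_1,\dots,x_k)$ in an $s$-step nilpotent group and $n\in\mathbb N^k$, let $P(x;n)$ be the set of words that use $x_a^{\pm1}$ at most $n_a$ times. Let $\bar P(x;n)$ be the set of ordered products $\prod z^{l_z}$ over the basic commutators $z$ in $x$, with $|l_z|\le n^z:=\prod_a n_a^{\deg_a z}$.

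**Fact B** (Tointon [16, Theorem 1.5 and Proposition C.1]). In an $s$-step nilpotent group:

1. Every $K$-approximate group $A$ satisfies $A\subset HP(x;n)\subset A^{C_{K,s}}$ for some $x,n$ with $k\le C_{K,s}$ and some subgroup $H$ normalized by $A$.
2. $P(x;n)\subset\bar P(x;n)\subset\{x_1^{l_1}\cdots x_k^{l_k}:|l_a|\le n_a\}^{C_{k,s}}$.

**Fact C** (second-order Riesz transforms, Alexopoulos [17]). Let $\Gamma$ be a nilpotent group generated by $x,y$, and let $\Delta=4-x-x^{-1}-y-y^{-1}$. In the regular representation on $\ell_2(\Gamma)$,
$$\|(a-1)(a'-1)f\|\le C_\Gamma\|\Delta f\|\qquad(a,a'\in\{x,y\}).$$

## III. Proposed design and our algorithm

### A. Reformulation by scales

Let $\lambda$ be an integer that is large in terms of $d$, and put $\Lambda=\lambda^4$. Constants without the subscript $\lambda$ do not depend on it. For $0\le j\le J$ let
$$R_j=\Lambda^{-j}R_0,\qquad B_j=B(R_j),\qquad G_j=\langle B_j\rangle .$$
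For every $R_0$ and $J$ we will construct $F:G\to\mathbb R^r$, with $r\le C_\lambda$, such that for all $x\in G$,
$$cR_{t+4}\le\|D_hF(x)\|\le CR_t\quad\text{if }R_{t+1}<|h|\le R_t,\ \ 1\le t\le J-4. \tag{1}$$

This is enough. Given a finite subset of $\mathcal X$, choose $R_0$ and $J$ so that (1) covers its distances, and evaluate $F$ at one group element per point. The distortion is at most $C\Lambda^5$. A diagonal limit then handles infinite $\mathcal X$.

### B. The algorithm

Assouad's construction [7] places round bumps at every scale. Each scale adds a fixed amount to the Lipschitz constant, so the total is unbounded. We stretch the bumps along the directions in which the orbit is nearly straight. Their slopes are then governed by how much the orbit bends, and bending is square summable over the scales.

**Algorithm 1**

1. Measure the bending at each scale and convert it into slope budgets (Lemma 4).
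2. Form *tubes*, the sets of group elements reachable within budget (Lemma 5).
3. Build a smooth bump on each tube and sample its translates $f_{j,k}$ (Lemmas 6 and 7).
4. From coarse to fine, give each $f_{j,k}$ a unit vector $u_{j,k}$. Choose it orthogonal to the vectors of its neighbors and to the local tangent space of the map built so far (Lemma 8).
5. Return $F=\sum_{j,k}f_{j,k}u_{j,k}$.

Several ideas are borrowed. Summing squared bending is familiar from Jones's traveling salesman theorem [18]. The bumps use Gleason's escape times and convolution trick, as presented in [15]. Adding scales orthogonally follows Nash and Tao [12]. Lemma 2 is in the spirit of the control of word balls by nilprogressions in [19].

## IV. Analysis

### A. Guarantee

**Theorem 1.** *For every $d$ there are $r(d)$ and $D(d)$ with the following property. Let $\mathcal X$ be an orbit of a proper isometric action of a discrete group on a Hilbert space. If $\mathcal X$ has doubling dimension at most $d$, then it embeds in $\mathbb R^{r(d)}$ with distortion at most $D(d)$.*

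Sections IV-B to IV-E prove (1), and hence the theorem.

### B. Three lemmas on groups

**Lemma 1.** *There is $C_0=C_0(d)$ such that each $G_j$ has normal subgroups $H_j\subset N_j$ with $H_j\subset B(C_0R_j)$ and $[G_j:N_j]\le C_0$, where $N_j/H_j$ is nilpotent with step and number of generators at most $C_0$.*

*Proof.* Let $k$ be the constant of Fact A for balls, and apply Fact A to $B(kR_j)$. The number of cosets of $\Gamma$ met by $B_j^n$ increases strictly with $n$ until it stabilizes, and it is at most $k$ for $n=k$. Hence $[G_j:G_j\cap\Gamma]\le k$.

Let $N_j$ be the normal core of $G_j\cap\Gamma$ in $G_j$. It has index at most $k!$. The subgroup $H\cap N_j$ is normal in $N_j$. It has at most $k!$ conjugates in $G_j$, all obtained by conjugating with elements of $B_j^{k!}$. Let $H_j$ be their product. Then $N_j/H_j$ is a quotient of a subgroup of $\Gamma/H$, which is nilpotent and polycyclic of bounded length. ∎

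Put $m=C_0!$, so that $g^m\in N_j$ for all $g\in G_j$.

**Lemma 2.** *Let $A$ be a $C$-approximate group in a nilpotent group of step $s\le C$. Let $(h_i,n_i)_{i\in I}$ be a finite family in $A\times\mathbb N$. There is $I_0\subset I$ with $\#I_0\le C$ such that every product $h_{i_1}\cdots h_{i_l}$ with $\sum_\nu 1/n_{i_\nu}\le L$ is a product of at most $C_L$ elements of*
$$A\cup\{h_a^l:\ a\in I_0,\ |l|\le n_a\}.$$
*The set $I_0$ depends on the $n_i$ only through their ratios.*

*Proof.* Consider a free $s$-step nilpotent Lie group on boundedly many generators $x_a$, and the lattice that they generate. Let $\delta_n$ be the automorphism $x_a\mapsto x_a^{n_a}$. Call $w$ *$n$-bounded* if $\delta_n^{-1}w$ lies in a compact set that depends only on $d$ and $L$.

Bounded elements are $n$-bounded, because $n_a\ge1$. So is the endpoint of any path of bounded duration whose left-invariant velocity lies in $\sum_a[-n_a,n_a]\log x_a$. This includes all elements of $P(x;n)$.

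Conversely, write an $n$-bounded lattice element as $\prod z^{l_z}$ with integer exponents. The vector $\delta_n^{-1}(n^z\log z)$ is the Lie bracket corresponding to $z$, plus bounded terms of higher order. Hence the ratios $l_z/n^z$ are bounded. By Fact B(2):

$(*)$ An $n$-bounded lattice element is a product of boundedly many powers $x_a^l$ with $|l|\le n_a$.

Now Fact B(1) gives $A\subset HP(x;\ell)\subset A^C$. Work modulo $H$, and lift each $h_i$ to $\tilde h_i\in P(x;\ell)$ in the free lattice. Among the vectors $n_i\log\tilde h_i$, choose a basis of their span with maximal volume, and let $I_0$ index it. By Cramer's rule, all these vectors have coefficients in $[-1,1]$ in this basis.

Let $\varphi$ be the homomorphism from the free nilpotent Lie group on generators $y_a$, $a\in I_0$, that sends $y_a$ to $\tilde h_a$. Traverse each factor $\tilde h_i$ in time $1/n_i$. This shows that the lifted product equals $\varphi(w)$ for some $(n_a)$-bounded $w$.

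Write $w=w'f$ with $w'$ in the lattice and $f$ bounded. Then $(*)$ applies to $w'$. The element $\varphi(f)=\varphi(w')^{-1}\varphi(w)$ is a lattice element. It is $\ell$-bounded, since $\delta_\ell^{-1}\varphi$ maps the generators to bounded elements. By $(*)$, its image lies in $A^{C_L}$. ∎

Define the *bending* of $g$ by
$$\gamma(g)=\|b(g^2)-2b(g)\|=\|(\pi(g)-1)b(g)\|.$$
The parallelogram law gives
$$|g^2|^2+\gamma(g)^2=4|g|^2. \tag{2}$$
Let $W_j(L)$ be the set of products $n\tau$ with $n\in N_j$, $\tau\in G_j$, $\gamma(n)\le LR_j$ and $|\tau|\le LR_j$.

**Lemma 3.** *We have $W_j(L)^2\subset W_j(C_L)$. If $n_1,\dots,n_l\in W_j(L)\cap N_j$ and $l\le L$, then*
$$\Big\|b(n_1\cdots n_l)-\sum_i b(n_i)\Big\|\le C_LR_j. \tag{3}$$

*Proof.* Let $\Gamma$ be the free nilpotent group of step $C_0$ on $x,y$. Let $\mathcal I$ be the ideal of elements of $\mathbb R[\Gamma]$ whose coefficients sum to zero. The elements $(a-1)(a'-1)$, $a,a'\in\{x,y\}$, generate $\mathcal I^2$ as a left ideal. So Fact C gives $\|\xi f\|\le C_\xi\|\Delta f\|$ for each $\xi\in\mathcal I^2$.

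Since $\Gamma$ is amenable, this holds in every unitary representation. It also holds when $f$ is a point of an affine isometric action. To see this, apply it to the positive definite function $\exp(-\eta\|g\cdot f-f\|^2)$, divide by $\sqrt\eta$, and let $\eta\to0$.

Let $f$ be the barycenter of $H_j\cdot0$. Then $\|f\|\le C_0R_j$, and $N_j/H_j$ acts on the affine span of $N_j\cdot f$. Send $x,y$ to $g,g'\in N_j$. Use $\Delta=-x^{-1}(x-1)^2-y^{-1}(y-1)^2$, and take $\xi=(x-1)(y-1)$ and $\xi=(xy-1)^2$. Moving the base point back to $0$ costs $CR_j$, so
$$\|b(gg')-b(g)-b(g')\|+\gamma(gg')\le C\big(R_j+\gamma(g)+\gamma(g')\big).$$
Both claims follow, using $\gamma(\tau)\le2|\tau|$ and $\gamma(\tau n\tau^{-1})\le\gamma(n)+4|\tau|$. ∎

### C. Budgets and tubes

**Lemma 4.** *There are numbers $\omega_j(t)\in(0,R_t]$, for $0\le j\le t\le J$, such that $\omega_0(t)=R_t$, $\omega_{j-1}(t)\le\lambda\omega_j(t)$, and*
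$$\sum_j\omega_j(t)^2\le CR_t^2, \tag{4}$$
$$B_t^n\subset W_j(C)\quad\text{whenever } n\le R_j/\omega_j(t). \tag{5}$$

*Proof.* Fix $t$. Inserting coset representatives of $N_t$ between the letters of a word gives $B_t^n\subset S^nB_t^{C_0}$, where $S=B(CR_t)\cap N_t$. Apply Lemma 2 in $N_t/H_t$ with all $n_i=n$. We obtain a set $\mathcal V\subset S$ of at most $C$ elements, independent of $n$, such that
$$B_t^n\subset\Big(\big(B(CR_t)\cap G_t\big)\cup\{v^l:v\in\mathcal V,\ |l|\le n\}\Big)^C. \tag{6}$$

Let $n_j\le\infty$ be the least $n$ with $\gamma(v^n)>R_j$ for some $v\in\mathcal V$. If $|l|\le n_j$, then $l$ is within $m$ of a multiple $l'$ of $m$ with $|l'|<n_j$. Hence $v^l\in W_j(C)$. By (6) and Lemma 3, $B_t^n\subset W_j(C)$ for $n\le n_j$. This inclusion is trivial for $n\le R_j/R_t$.

Let $\mu$ be the spectral measure of $\pi(v)$ at $b(v)$. It has mass $|v|^2$. For $n\le2^k$,
$$\gamma(v^n)^2=\int\frac{|z^n-1|^4}{|z-1|^2}\,d\mu\le\int\min\big(16^k|z-1|^2,\ 16|z-1|^{-2}\big)\,d\mu .$$
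So the numbers $\gamma_k=\max\{\gamma(v^n):v\in\mathcal V,\ n\le2^k\}$ satisfy $\sum_k4^{-k}\gamma_k^2\le CR_t^2$. If $2^{k-1}<n_j\le2^k$, then $R_j<\gamma_k$. Summing a geometric series for each $k$ gives $\sum_j(R_j/n_j)^2\le CR_t^2$.

Put $\beta_0=R_t$ and $\beta_j=\min(R_t,R_j/n_j)$ for $j\ge1$. Then $\omega_j(t)=\max_{i\le j}\lambda^{i-j}\beta_i$ has the stated properties. ∎

For $j>t$ we set $\omega_j(t)=R_j$. Then (4) remains true.

At scale $j$, give a letter from $B_t$, $t\ge j$, the cost $\omega_j(t)/R_j$. Let $\|g\|_j$ be the least cost of a word representing $g$, with $\|g\|_j=\infty$ outside $G_j$. Let $A_j(L)=\{g:\|g\|_j\le L\}$. Then
$$B_j\subset A_j(1),\qquad A_0(L)\subset B(LR_0),\qquad\|g\|_{j-1}\le\lambda^{-3}\|g\|_j. \tag{7}$$

**Lemma 5.** *For each $j$ there are at most $C$ elements $g_a\in N_j$ and integers $M_a\ge1$ such that the sets*
$$Q_j(L)=\Big\{\prod_a g_a^{l_a}:|l_a|\le LM_a\Big\},\qquad T_j(L)=Q_j(L)\big(B(LR_j)\cap G_j\big)$$
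*have the following properties.*

*(a) $Q_j(L)\subset A_j(C_L)$, $\;A_j(L)\subset T_j(C_L)$, and $T_j(L)\subset W_j(C_L)$.*

*(b) If $i\le j$, $h\in N_iG_j$ and $|h|\le LR_i$, then $T_j(L)\,h\,T_j(L)\subset Q_j(C_L)B(C_LR_i)$.*

*(c) For $0<\epsilon\le1$, $\;\#\big(Q_j(L)B(LR_j)\big)\le C_{L,\epsilon}\,\#\big(Q_j(\epsilon)(B(\epsilon R_j)\cap N_j)\big)$.*

*Proof.* (a) The images of $G_j,\dots,G_J$ in $G_j/N_j$ take at most $C_0$ distinct values $\Sigma_0\supset\dots\supset\Sigma_k$. Put $\Sigma_{k+1}=\{e\}$, and let $t_l$ be the largest $t$ that gives $\Sigma_l$. Choose representatives in $B_{t_l}^{C_0}$ for the left cosets of $\Sigma_{l+1}$ in $\Sigma_l$, with $e$ for the trivial coset. Each $\sigma\in\Sigma_0$ is then represented by a unique product $\tau(\sigma)=\tau_0\cdots\tau_k$ of these.

Suppose that $h\in B_t$ and that $G_t$ has image $\Sigma_l$. Then $\tau(\sigma)$ and $\tau(\sigma h)$ share the factors $\tau_0,\dots,\tau_{l-1}$. Therefore
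$$\tau(\sigma)\,h\,\tau(\sigma h)^{-1}=wnw^{-1},\qquad w\in B_j^C,\quad n\in B_t^C\cap N_j. \tag{8}$$
This element lies in $B(CR_j)\cap N_j$. Attach to it the integer $M=\lfloor R_j/\omega_j(t)\rfloor$. By (5), its powers up to $M$ lie in $A_j(C)\cap W_j(C)$.

Apply Lemma 2 in $N_j/H_j$ to all these pairs, and let $(g_a,M_a)$ be the selected ones. The first and third inclusions in (a) are now immediate.

Any $g\in A_j(L)$ is a product of elements (8) with $\sum1/M\le2L$, followed by one representative $\tau(\sigma)$. By Lemma 2, this product can be rewritten with $C_L$ factors. Each is a power $g_a^l$ with $|l|\le M_a$, or lies in $B(CR_j)\cap N_j$. By (3), discarding the latter factors and reordering the former changes $b$ by at most $C_LR_j$. Thus $g\in T_j(C_L)$.

(b) After absorbing the short factors, it suffices to treat $php'$ with $p,p'\in Q_j(L)$. The image of $G_j$ in $G_i/N_i$ has at most $C_0$ elements. So $h=n\tau$ with $n\in N_i$, $\tau\in B_j^{C_0}$ and $|n|\le C_LR_i$. By (a), $\tau p'\in p''B(C_LR_j)$ for some $p''\in Q_j(C_L)$.

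By (3), $b(p''^m)$ is within $C_LR_j$ of $m\,b(p'')$, and $\gamma(p''^m)\le C_LR_j$. Since $p''^m\in N_i$, we may apply (3) at scale $i$ to $n$ and $p''^m$. This gives $\|(\pi(n)-1)b(p'')\|\le C_LR_i$. Hence $\|b(pnp'')-b(pp'')\|\le C_LR_i$. Finally, $pp''\in T_j(C_L)$ by (a).

(c) Divide each exponent $l_a$ by $\lceil\epsilon M_a\rceil$ with remainder. By (3), $Q_j(L)B(LR_j)$ is covered by $C_{L,\epsilon}$ left translates of $Q_j(\epsilon)B(C_LR_j)$. By doubling and the index bound, $B(C_LR_j)$ is covered by $C_{L,\epsilon}$ right translates of $B(\epsilon R_j)\cap N_j$. ∎

We call the sets $T_j(L)$ *tubes* and put $V_j=\#T_j(1)$. By (a) and (b), products and inverses of tubes at scale $j$ lie in tubes. By (c), $\#T_j(L)\le C_LV_j$.

Fix $L_0\le C$ with $T_j(1)\subset A_j(L_0)$, and put $S_j=A_j(2L_0+7)$. Then $\#S_j^5\le C\,\#S_j$. So $S_j^4\cap N$ is a $C$-approximate group for every subgroup $N$.

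### D. Smooth features

At scale $j$, call $u\in N_j$ a *step of cost $1/n$* if $u,u^2,\dots,u^n\in S_j$. For $u\in N_j$, let $\kappa_j(u)$ be the infimum of the total cost over all ways of writing $u$ as a product of steps. Put $U_j(\epsilon)=\{u:\kappa_j(u)\le\epsilon\}$. For $0<\epsilon<1$,
$$U_j(\epsilon)\subset T_j(C),\qquad\#U_j(\epsilon)\ge V_j/C_\epsilon. \tag{9}$$
The inclusion is Lemma 2, applied to the image of $S_j^4\cap N_j$ in $N_j/H_j$. The size bound follows from Lemma 5(c), because $U_j(\epsilon)$ contains $Q_j(c\epsilon)(B(c\epsilon R_j)\cap N_j)$.

**Lemma 6.** *There is $\Psi_j:G\to[0,C]$, supported in $T_j(C)$, with $\sum_x\Psi_j(x)^2\ge cV_j$, that is right invariant under $H_t$ for every $t>j$. If $u,g\in N_j$ and $\|g\|_j,\|h\|_j\le1$, then*
$$|D_h\Psi_j(x)|\le C\|h\|_j,\qquad|\Psi_j(ux)-\Psi_j(x)|\le C\kappa_j(u), \tag{10}$$
$$|D_h\Psi_j(uxg)-D_h\Psi_j(x)|\le C\big(\kappa_j(u)+\|g\|_j\big)\|h\|_j. \tag{11}$$

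*Proof.* The group $G_t$ normalizes $H_i$ for all $i\le t$. So every product of consecutive groups $H_i$ is a subgroup. Let $\varphi(x)=(L_0+1-\|x\|_j)_+$, and let $\varphi_t$ be its average under right multiplication by $H_{j+1}\cdots H_t$.

Any $h\in B_t$ normalizes this subgroup, so $|D_h\varphi_t|\le\omega_j(t)/R_j$. The function $\varphi_J$ is the average of $\varphi_t$ under $H_{t+1}\cdots H_J$, which lies in $B_t$ when $\Lambda\ge2C_0$. Hence $|D_h\varphi_J|\le3\omega_j(t)/R_j$ for all $h\in B_t$ and all $t\ge j$. It follows that $|D_h\varphi_J|\le3\|h\|_j$ for all $h$.

Let $\chi=(1-\kappa_j)_+$ on $N_j$ and $\chi=0$ elsewhere. Define
$$\Psi_j(x)=V_j^{-1}\sum_y\chi(xy^{-1})\varphi_J(y).$$
Both $\chi$ and $\varphi_J$ are bounded by $C$, are supported in $T_j(C)$, and have sum at least $cV_j$. This gives the claims on size and support. The lower bound on $\sum\Psi_j^2$ follows from Cauchy–Schwarz. The invariance is inherited from $\varphi_J$, and (10) is immediate.

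For (11), write
$$D_h\Psi_j(uxg)=V_j^{-1}\sum_y\chi\big(u\cdot xy^{-1}\cdot ygy^{-1}\big)\,D_h\varphi_J(y).$$
Only $y\in A_j(L_0+3)$ contribute. For these $y$, the powers of $ygy^{-1}$ up to $1/\|g\|_j$ lie in $S_j$. So $\kappa_j(ygy^{-1})\le2\|g\|_j$, and (11) follows. ∎

Put $\epsilon=\Lambda^{-5}$. At each scale $j$, choose a maximal family of points $y_k$ for which the sets $y_kU_j(\epsilon)$ are disjoint. Partition $G$ into cells $Y_k$ with $y_kU_j(\epsilon)\subset Y_k\subset y_kU_j(2\epsilon)$. Define
$$f_{j,k}(x)=R_j(\#Y_k/V_j)^{1/2}\,\Psi_j(y_k^{-1}x),\qquad f_j=(f_{j,k})_k.$$
Call $k$ *active* at $x$ if $f_{j,k}(x)\ne0$. The cells of the active indices lie in $xT_j(C)$. So $\|f_j(x)\|\le CR_j$, and by (9) at most $C_\lambda$ indices are active at $x$.

**Lemma 7.** *For $h\in B_t$ we have $\|D_hf_j(x)\|\le C\omega_j(t)$. For $h$ and $t$ as in (1),*
$$\sum_{j\le t+4}\|D_hf_j(x)\|^2\ge cR_{t+4}^2. \tag{12}$$

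*Proof.* Put
$$\rho_j(h)^2=R_j^2V_j^{-1}\sum_x|D_h\Psi_j(x)|^2,\qquad\rho^2=\sum_j\rho_j^2.$$
These functions are symmetric and subadditive in $h$. For $h\in B_t$, Lemma 6 gives $\rho_j(h)\le C\omega_j(t)$, so $\rho(h)\le CR_t$ by (4).

The vector $\big(\Psi_j(y^{-1}xh)-\Psi_j(y^{-1}x)\big)_{y\in G}$, multiplied by $R_jV_j^{-1/2}$, has norm $\rho_j(h)$. Replacing each $y\in Y_k$ by $y_k$ turns this norm into $\|D_hf_j(x)\|$. At most $CV_j$ entries change. Using (11) for $j\le t$ and (10) for $j>t$, we get
$$\big|\,\|D_hf_j(x)\|-\rho_j(h)\big|\le C\epsilon\,\omega_j(t). \tag{13}$$
This proves the upper bound.

For the lower bound, choose $L_1\le C$ so that the supports of $\Psi_j$ and $\Psi_j(\cdot\,h)$ are disjoint whenever $h\notin T_j(L_1)$. For such $h$ we have $\rho_j(h)\ge cR_j$. We first claim that
$$|g^m|\le C\Lambda\rho(g)+CR_J\qquad(g\in B_0). \tag{14}$$

Let $e_j\le\infty$ be the least $n\ge1$ with $g^n\notin T_j(L_1)$. Subadditivity gives $\rho_j(g)\ge cR_j/e_j$. If $n<e_j$, then $g^{mn}\in W_j(C)\cap N_j$, so $\gamma(g^{mn})\le CR_j$.

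Iterating (2) gives
$$|g^m|^2=\sum_{k<K}4^{-k-1}\gamma(g^{m2^k})^2+4^{-K}|g^{m2^K}|^2.$$
Take $K$ maximal with $2^K<e_0$, or let $K\to\infty$ if $e_0=\infty$. By (7), $T_0(L_1)\subset B(CR_0)$. So the last term is at most $CR_0^2/e_0^2$.

Group the other terms by the largest $j$ with $2^k<e_j$. The group $j=J$ contributes at most $CR_J^2$. In a group $j<J$ we have $2^k\ge e_{j+1}$, so it contributes at most $CR_j^2/e_{j+1}^2\le C\Lambda^2\rho_{j+1}(g)^2$. This proves (14).

Now take $h$ as in (1). If $h\notin T_{t+4}(L_1)$, then $\rho(h)\ge cR_{t+4}$.

Otherwise $h=g\tau$ with $g\in Q_{t+4}(L_1)$ and $|\tau|\le CR_{t+4}$. Then $g\in B_0$ and $\rho(\tau)\le CR_{t+3}$. By (3), $|g^m|\ge m|g|-CR_{t+4}$. So (14) yields
$$\Lambda R_{t+2}<|h|\le C\Lambda\rho(h)+CR_{t+2}.$$
For large $\Lambda$, we again get $\rho(h)\ge cR_{t+4}$.

Dropping the scales $j>t+4$ costs at most $CR_{t+4}/\Lambda$. By (4), so do the errors (13). This proves (12). ∎

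### E. Sharing coordinates between scales

The features still use unboundedly many coordinates. The next lemma shows that, locally, the coarse scales together move in only boundedly many directions. Its error is proportional to the budget $\omega_j(t)$, which can be far smaller than $|h|$.

**Lemma 8.** *Let $j\ge s\ge C$, and let $F=\sum_{i\le j-s}\sum_kf_{i,k}u_{i,k}$ with any vectors $u_{i,k}$ of norm at most $1$. For every $y\in G$ there is a subspace $E$ of dimension at most $C$ such that*
$$\operatorname{dist}\big(D_hF(x),E\big)\le C_\lambda\lambda^{-2s}\,\omega_j(t)$$
*for all $x\in yA_j(3)$, $t\ge j$ and $h\in B_t$.*

*Proof.* Put
$$N^*=\bigcap_{i\le j}(N_i\cap G_j)H_j .$$
The group $G_j/H_j$ has boundedly many generators, and hence boundedly many subgroups of index at most $C_0$. So $N^*$ is a normal subgroup of index at most $C$ in $G_j$.

Let $g\in N^*$ and $\|g\|_j,\|h\|_j\le L$. Below we only need a bounded value of $L$. For each $i\le j-s$, write $g=nz$ with $n\in N_i\cap G_j$ and $z\in H_j\subset B_{j-1}$.

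The map $f_i$ is right $H_j$-invariant and $h$ normalizes $H_j$. So $D_hf_i(xg)=D_hf_i(xn)$. By (7),
$$\|n\|_i\le(L+1)\lambda^{-3(j-i-1)},\qquad\|h\|_i\le\lambda^{-3(j-i)}\|h\|_j.$$
Since $R_i=\lambda^{4(j-i)}R_j$, summing (11) over $i$ gives, for all $x\in G$,
$$\|D_hF(xg)-D_hF(x)\|\le\eta R_j\|h\|_j,\qquad\eta=C_\lambda\lambda^{-2s}. \tag{15}$$

*Long increments.* Fix $x_1\in G$ and consider $\alpha(g)=D_gF(x_1)$ as a function on $N^*/H_j$. Let $A$ be the image of $S_j^4\cap N^*$. By (15), $\alpha$ is additive up to $\delta=C\eta R_j$ on bounded powers of $A$.

By Fact B, each element of $A$ is a product of at most $C$ factors. These come from a subgroup $H\subset A^C$ and from at most $C$ progressions $\{w^l:|l|\le M\}\subset A^C$.

On $H$ we have $2\|\alpha(g)\|\le\|\alpha(g^2)\|+\delta$. Taking the maximum over $g$ gives $\|\alpha\|\le\delta$ there. The same argument applies to $l\mapsto\alpha(w^l)-(l/M)\alpha(w^M)$, with $0\le l<M$ and addition modulo $M$. It shows that $\alpha(w^l)$ is within $C\delta$ of $\mathbb R\alpha(w^M)$ for $|l|\le M$.

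Hence $\alpha(A)$ lies within $C\eta R_j$ of a subspace $E(x_1)$ of dimension at most $C$.

*Short increments.* Choose one point $x_0$ of $yA_j(3)$ from each left coset of $N^*$ that meets this set. Choose an element $\tau$ of least length $|\tau|$ in each coset of $N^*$ in $G_j$. Let $E$ be spanned by all the vectors $D_\tau F(x_0)$ and all the spaces $E(x_0\tau)$.

Given $x$ and $h\in B_t$, (15) lets us replace $x$ by the point $x_0$ of its coset, at a cost of $\eta\omega_j(t)$. Write $h=\tau n$ with $n\in N^*$. Then $\tau\in B_t$, so $\|n\|_j\le2\omega_j(t)/R_j$. Moreover,
$$D_hF(x_0)=D_\tau F(x_0)+D_nF(x_0\tau).$$
Let $M=\lfloor R_j/\omega_j(t)\rfloor$. The powers $n^l$, $l\le M$, lie in $A_j(2)\cap N^*$. By telescoping and (15), $D_nF(x_0\tau)$ is within $2\eta\omega_j(t)$ of $M^{-1}D_{n^M}F(x_0\tau)$. The latter vector is within $C\eta R_j/M\le C\eta\omega_j(t)$ of $E$. ∎

*Proof of Theorem 1.* Let $q$ be large in terms of $d$ and $\lambda$. Scales in different residue classes modulo $q$ will use orthogonal blocks of coordinates. Each block is divided into $C_0$ orthogonal sub-blocks. We choose the unit vectors $u_{j,k}$ in increasing order of $j$.

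*Neighbors.* Fix $j$ and put $i=\max(j-4,0)$. Call $k\ne k'$ *neighbors* if they are active at $x$ and $xh$ respectively, for some $x\in G$ and $h\in B_i$.

Each left coset of $G_i$ contains at most $C_0$ left cosets of $N_iG_j$. Number them, and color $k$ by the number of the coset that contains $y_k$.

If two neighbors have the same color, then $h\in N_iG_j$. By Lemma 5(b),
$$y_{k'}U_j(\epsilon)\subset y_kQ_j(C)B(CR_i).$$
By Lemma 5(c) and (9), each $k$ therefore has at most $C_\lambda$ neighbors of its own color.

*Choice of vectors.* If $j\ge q$, apply Lemma 8 at scale $j-4$, with $s=q-4$ and $y=y_k$, to the map already built in the block of $j$. Call the resulting subspace $E_{j,k}$. If $j<q$, let $E_{j,k}=\{0\}$.

Choose $u_{j,k}$ in the sub-block given by the color of $k$. Take it orthogonal to $E_{j,k}$ and to the vectors already chosen for neighbors of that color. This imposes at most $C_\lambda$ linear conditions. So the total dimension $r=qC_0(C_\lambda+1)$ suffices, and all neighbors receive orthogonal vectors.

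*Verification of (1).* Let $F=\sum f_{j,k}u_{j,k}$, and take $x,h,t$ as in (1). Put $w_j=\sum_kD_hf_{j,k}(x)\,u_{j,k}$.

For $j\le t+4$, the vectors that occur in $w_j$ are orthonormal. So $\|w_j\|=\|D_hf_j(x)\|$.

Suppose that $q\le j\le t+4$ and that $k$ is active at $x$ or $xh$. By (7),
$$x\in y_kT_j(C)B_{j-4}\subset y_kA_{j-4}(3).$$
At most $C_\lambda$ indices $k$ are involved, so Lemmas 7 and 8 give
$$\Big|\Big\langle w_j,\sum_{l<j}w_l\Big\rangle\Big|\le C_\lambda\lambda^{-2q}\,\omega_j(t)\,\omega_{j-4}(t).$$
For $j<q$ this inner product vanishes. Summing over $j$ and using (4),
$$\Big|\;\Big\|\sum_{j\le t+4}w_j\Big\|^2-\sum_{j\le t+4}\|D_hf_j(x)\|^2\;\Big|\le C_\lambda\lambda^{-2q}R_t^2 .$$
Choose $q$ so that the right side is at most $(R_{t+4}/\Lambda)^2$. The remaining scales contribute $\sum_{j>t+4}\|w_j\|\le CR_{t+4}/\Lambda$. Lemma 7 and (4) now give (1). Both $\lambda$ and $q$ depend only on $d$. ∎

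**Corollary 1.** *Let a group carry a left-invariant metric with finite balls and doubling dimension at most $d$. It has a bi-Lipschitz embedding in some $\mathbb R^r$ if and only if it has one in Hilbert space. The dimension and distortion depend only on $d$ and on the Hilbert distortion $D$.*

*Proof.* Finitely generated subgroups have polynomial growth, so the group is amenable. Given an embedding $f$ in Hilbert space, average $\|f(xg)-f(xg')\|^2$ over $x$ with an invariant mean. This is Gromov's averaging argument; see [20]. The result is an invariant kernel of negative type, so it comes from an orbit of an isometric action. This orbit is $D$-equivalent to the given metric. The action is therefore proper, and the orbit has doubling dimension $O(d\log2D)$. Apply Theorem 1. ∎

### F. Generalization to continuous orbits

The bounds do not deteriorate as the training set is refined, so they pass to limits.

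**Proposition 1.** *Let a topological group act continuously and isometrically on a Hilbert space, with an orbit of doubling dimension at most $d$. Suppose that an increasing union of properly acting subgroups is dense in the group. Then the orbit embeds in $\mathbb R^{r(2d)}$ with distortion at most $D(2d)$.*

*Proof.* Each suborbit has doubling dimension at most $2d$. Apply Theorem 1, take a diagonal limit, and extend by continuity. ∎

This applies to the real Heisenberg group with the Hilbertian metrics of [14], whose balls are comparable to boxes with uniformly doubling volume. Tao's theorem [12] is thus a special case, without his explicit construction.

## V. The energy constraint

If a finite orbit is affinely independent, every map on it is affine. Theorem 1 then provides a sensing matrix $\mathbf\Phi$ with $r(d)$ rows. The designs of [2] also bound the energy $\|\mathbf\Phi\|_F^2$, and under that constraint the factor $\log p$ can return. A related obstruction for linear maps on non-homogeneous sets appears in [21, Remark 4.1].

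**Proposition 2.** *There are absolute constants $d_0,c_0>0$ such that, for arbitrarily large $p$ and every budget $\mathcal E$, some linearly independent $p$-point orbit of doubling dimension at most $d_0$ has the following property. If $\|\mathbf\Phi\|_F^2\le\mathcal E$ and $\|v\|\le\|\mathbf\Phi v\|\le D\|v\|$ for all secants $v$, then $\mathbf\Phi$ has at least $c_0D^{-2}\log p$ rows.*

*Proof.* Let $\theta_0=2\pi/2^{n+2}$. For $\theta\in\theta_0\mathbb Z/2\pi\mathbb Z$ and signs $\sigma_0=1,\sigma_1,\dots,\sigma_n$, put
$$x(\theta,\sigma)=\big(\sigma_j2^{-j}e^{\mathrm i2^j\theta}\big)_{j=0}^n\in\mathbb C^{n+1}.$$
These $p=4^{n+1}$ points form an orbit.

Let $R$ be the distance from $x(\theta,\sigma)$ to $x(0,\mathbf 1)$, with $|\theta|\le\pi$. Coordinate $0$ gives $|\theta|\le\pi R/2$. If $\sigma_j=-1$, coordinate $j$ gives $2^{1-j}\le R+|\theta|$. It follows that $R$ is comparable to
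$$|\theta|\sqrt{\log(2\pi/|\theta|)}+\max\big(\{0\}\cup\{2^{-j}:\sigma_j=-1\}\big).$$
Both terms define doubling distances, so the doubling dimension is bounded by an absolute constant.

Suppose that a real-linear map $\mathbf\Phi$ into $\mathbb R^r$ satisfies the secant inequalities on this orbit. For $j\ge1$, the vector $v_j=\mathrm ie_j$ is parallel to a secant: flip $\sigma_j$ at $\theta=\pi/2^{j+1}$. So $\|\mathbf\Phi v_j\|\ge1$.

With $v_0=\mathrm ie_0$, the secant $x(\theta_0,\sigma)-x(-\theta_0,\sigma)$ is parallel to $\sum_j\sigma_ja_jv_j$, where $a_j=\sin(2^j\theta_0)/(2^j\theta_0)\in[2/\pi,1]$. Choosing the signs to suit a given $y\in\mathbb R^r$, we obtain
$$\frac2\pi\sum_j|\langle y,\mathbf\Phi v_j\rangle|\le D\sqrt{n+1}\,\|y\|.$$
Averaging over a standard Gaussian $y$ gives $(2/\pi)^{3/2}n\le D\sqrt{r(n+1)}$. Thus $r=\Omega(D^{-2}\log p)$.

Finally, append to each point $\eta$ times its own new basis vector. The result is a linearly independent orbit, and its doubling dimension remains bounded for small $\eta$. Take $\eta$ small in terms of $n$ and $\mathcal E$. A matrix of energy at most $\mathcal E$ that satisfies the secant inequalities on the new orbit then has distortion at most $2D$ on the original one. The preceding bound applies. ∎

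## VI. Conclusions

For finite orbits, and for orbits of proper discrete actions, doubling is both necessary and sufficient for a bi-Lipschitz embedding in bounded dimension. Symmetry thus rules out the obstruction that exists for general doubling subsets of Hilbert space. The gain over random projections can require nonlinearity or unbounded energy.

Three questions remain open: explicit bounds for $r(d)$ and $D(d)$, distortion close to $1$ for arbitrary groups, and orbits of continuous rotation groups.

## References

[1] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.* 26, 1984.

[2] A. Sadeghian, B. Bah and V. Cevher, "Energy-aware adaptive bi-Lipschitz embeddings," *SampTA*, 2013.

[3] C. Hegde, A. Sankaranarayanan, W. Yin and R. Baraniuk, "NuMax: a convex approach for learning near-isometric linear embeddings," *IEEE Trans. Signal Process.* 63, 2015.

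[4] U. Lang and C. Plaut, "Bilipschitz embeddings of metric spaces into space forms," *Geom. Dedicata* 87, 2001.

[5] A. Gupta, R. Krauthgamer and J. R. Lee, "Bounded geometries, fractals, and low-distortion embeddings," *FOCS*, 2003.

[6] OpenAI, "A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding," preprint, github.com/openai/math, 2026.

[7] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France* 111, 1983.

[8] A. Naor and O. Neiman, "Assouad's theorem with dimension independent of the snowflaking," *Rev. Mat. Iberoam.* 28, 2012.

[9] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," *SODA*, 2011.

[10] Y. Bartal, B. Recht and L. Schulman, "Dimensionality reduction: beyond the Johnson–Lindenstrauss bound," *SODA*, 2011.

[11] S. Eriksson-Bique, "Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds," *Geom. Topol.* 22, 2018.

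[12] T. Tao, "Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion," *Rev. Mat. Iberoam.* 37, 2021.

[13] S.-Y. Ryoo, "Embedding snowflakes of Carnot groups into bounded dimensional Euclidean spaces with optimal distortion," *Anal. PDE* 15, 2022.

[14] J. R. Lee and A. Naor, "$L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture," *FOCS*, 2006.

[15] E. Breuillard, B. Green and T. Tao, "The structure of approximate groups," *Publ. Math. IHÉS* 116, 2012.

[16] M. Tointon, "Freiman's theorem in an arbitrary nilpotent group," *Proc. London Math. Soc.* 109, 2014.

[17] G. Alexopoulos, "Random walks on discrete groups of polynomial volume growth," *Ann. Probab.* 30, 2002.

[18] P. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.* 102, 1990.

[19] E. Breuillard and M. Tointon, "Nilprogressions and groups with moderate growth," *Adv. Math.* 289, 2016.

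[20] Y. de Cornulier, R. Tessera and A. Valette, "Isometric group actions on Hilbert spaces: growth of cocycles," *Geom. Funct. Anal.* 17, 2007.

[21] P. Indyk and A. Naor, "Nearest-neighbor-preserving embeddings," *ACM Trans. Algorithms* 3, 2007.
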